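# Finite-Sample Information Selection with Misclassification Penalties: Diagonal Dominance Determines the Approximation Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to choose a cheap set of noisy information sources so that a classifier with a fixed number of samples meets prescribed bounds on its expected misclassification penalties. Earlier guarantees for this task concern surrogate objectives, or the hypotheses that remain indistinguishable with unlimited data. We give guarantees for the risk itself, with arbitrary noise and arbitrarily small bounds. Let $m$ be the number of hypotheses, and let $d$ be the order of the largest strictly diagonally dominant submatrix of the penalty matrix. For fixed $d$ and $\varepsilon$, a randomized polynomial-time algorithm meets every bound within a factor $1+\varepsilon$. Its cost ratio is $O(d\log m)$ for large $m$, plus a term doubly logarithmic in the input length. Conversely, for every penalty matrix with $d\ge5$, the ratio $(d/7)\ln m$ is NP-hard on instances built from its rows and columns, even if the bounds may be doubled. The algorithm also applies to budgeted selection. Finally, for classifiers that report a list of hypotheses, we obtain a logarithmic ratio for the maximum and total penalty metrics, with no condition on the penalty matrix.

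## 1. Introduction

A monitoring system usually has to act after a short observation window, and its possible mistakes have very different consequences. Consider choosing the instruments that watch a chemical reactor. A needless shutdown may be acceptable once in a hundred windows, while a missed runaway reaction is acceptable only once in a billion. The designer wants the cheapest instruments that meet both requirements within the window. An additive guarantee on the risk is of little use here, and so is the knowledge that two states can be told apart eventually.

Bhargav, Ghasemi and Sundaram (2024) formulated source selection with a matrix of misclassification penalties. They score a set of sources by the penalties of the hypotheses that it cannot distinguish from the true one. This score treats a barely informative source like an almost perfect one, and the required number of samples is determined after the selection. We fix the number of samples and ask how well the actual risk can be controlled. The answer depends on one parameter of the penalty matrix.

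### 1.1 Related Work

The closest work is Bhargav et al. (2024), which builds on Ye et al. (2021) and is extended to source failures in Bhargav et al. (2025). All three use observational equivalence. The cost guarantee for the maximum penalty in Bhargav et al. (2024) scales with an inverse submodularity ratio whose stated value is at least $m-1$, and it requires distinct penalties in each row.

For noisy sources chosen in advance, it is common to optimize information gain (Krause and Guestrin, 2005) or a divergence (Bajović et al., 2011). Exact optimization of the value of information is PP-hard in naive Bayes models (Krause and Guestrin, 2009). Even computing the Bayes error between two product distributions is #P-hard, although it can be approximated (Bhattacharyya et al., 2023, 2025).

For sequential selection, Golovin et al. (2010) and Javdani et al. (2014) give logarithmic guarantees when the hypothesis determines the test outcomes. Chen et al. (2017) and Gan et al. (2021) allow noise, with ratios that depend on the target error and on a noise or separation parameter. Gan et al. also allow tests to be repeated. We know of no earlier relative guarantee on the risk, at logarithmic cost, for arbitrary noisy sources chosen in advance.

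Our proofs use several known ideas.

- For matrices with entries in $\{0,1\}$, our parameter is the comatching number (see Pohoata et al., 2025). It is related to the star number (Hanneke and Yang, 2015) and the dual Helly number (Bousquet et al., 2020). Our leave-one-out arguments are real-valued analogues of arguments from that literature.
- Separating large from small fractional coordinates, and adding a cut when rounding fails, come from Carr et al. (2000) and Kolliopoulos and Young (2005).
- Our overlap inequality is a version of the classical substate theorem (Jain et al., 2009). Our weights are, up to scaling, e-values (see Ramdas and Wang, 2024).
- Our risk estimator combines the methods of Karp et al. (1989) and Dyer (2003).

### 1.2 Contributions

First, we give an algorithm for minimum-cost selection under finite-sample risk requirements (Theorem 1). Its ratio is governed by the *dominance number* $d$ of the penalty matrix, which is at most the rank and is at most $4$ for metric penalties. Second, we prove a lower bound of the same order $d\log m$ for every matrix with $d\ge5$ (Theorem 2). Together these results characterize the families of penalty matrices that admit a logarithmic ratio (Corollary 1). Third, we treat Bayes risk minimization under a budget (Theorem 3). Finally, we give a logarithmic ratio for finite-sample versions of the maximum and total penalty problems of Bhargav et al. (2024), for all penalty matrices (Theorem 4).

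## 2. Minimum-Cost Information Set Selection with Finite Samples

Let $\Theta=\{1,\dots,m\}$, with $m\ge2$, be the set of hypotheses, and let $\mathcal D=\{1,\dots,n\}$ be the set of sources. Source $i$ has cost $c_i>0$ and likelihoods $\ell_i(\cdot|p)$, $p\in\Theta$. Each selected source supplies $t$ samples. For $g\in\mathbb R^n$ and $S\subseteq\mathcal D$, we write $g(S)=\sum_{i\in S}g_i$.

**Assumption 1.** *The observation spaces are finite, and the likelihoods are known and positive. Given the hypothesis, all samples are independent.*

Let $P_p^I$ be the law under $p$ of all samples from $I\subseteq\mathcal D$, and let $\mathbb E_p$ denote expectation under $p$. All data are rational, and $N$ is the input length with $t$ written in unary. Fix an integer $L\ge1$, with $L=O(N)$, that bounds every $|\ln(\ell_i(o|p)/\ell_i(o|q))|$.

The classifier chooses from a finite set $A$ of decisions, for example $A=\Theta$. The penalty matrix $\Xi=[\xi_{pa}]$ is nonnegative and has rows $\xi_p$. A *rule* on $I$ maps each observation $o$ from $I$ to a distribution $z(o)$ on $A$. Its risk under $p$ is $\mathbb E_p\langle\xi_p,z(o)\rangle$.

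**Problem 1 (Minimum-cost selection).** Given weights $\mu_{jp}\ge0$ and bounds $R_j>0$, find a set $I$ of minimum cost on which some rule satisfies
$$\sum_{p\in\Theta}\mu_{jp}\,\mathbb E_p\langle\xi_p,z(o)\rangle\le R_j,\qquad j=1,\dots,k.$$

This includes a separate bound for each hypothesis, as well as a bound on the Bayes risk. We call a set with such a rule *feasible*. We assume that one exists and write $I^*$ for a cheapest one. All proofs are in Appendix A.

### 2.1 Dominance Number and Merging of Decisions

**Definition 1 (Dominance number).** The number $d(\Xi)$ is the largest $d$ for which there are hypotheses $p_1,\dots,p_d$ and decisions $a_1,\dots,a_d$ with
$$\xi_{p_ia_i}>\sum_{l\ne i}\xi_{p_ia_l},\qquad i=1,\dots,d. \tag{1}$$

Condition (1) forces the $p_i$ to be distinct, and likewise the $a_i$. Repeating rows or multiplying them by positive constants leaves $d(\Xi)$ unchanged.

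**Lemma 1.** *We have $d(\Xi)\le\operatorname{rank}\Xi$. If $C\ge1$ and $\xi_{pa}\le C(\xi_{pb}+\xi_{qb}+\xi_{qa})$ for all $p,q,a,b$, then $d(\Xi)<3C+2$.*

Thus $d(\Xi)\le4$ for metric penalties, including the error probability, and $d(\Xi)\le10$ for squared distances. The model also covers dependent sources when each class is an explicit mixture of product distributions. The components serve as hypotheses, and $d(\Xi)$ is at most the number of classes.

To cover Section 4 as well, we use a slightly more general form of the problem. Let $Z$ be a product of probability simplices, whose coordinate sets $B$ we call *blocks*. Let each $f_{jp}$ be a given sum of maxima of linear forms with nonnegative coefficients. Such a function is convex, monotone and positively homogeneous. Rules take values in $Z$, and the requirements are
$$V_j(z):=\sum_p\mathbb E_p f_{jp}(z(o))\le1,\qquad j=1,\dots,k. \tag{2}$$
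Problem 1 has the single block $A$, with $f_{jp}(z)=\mu_{jp}\langle\xi_p,z\rangle/R_j$.

**Definition 2 (Merging property).** Let $2\le h\le m$, $\beta,\varepsilon\in(0,1]$ and $M\ge1$. Consider points $z_1,\dots,z_m\in Z$ and weights $W_1,\dots,W_m\ge1$ that satisfy at least one of the following:

- **(M1)** For some $q$, we have $\sum_{a\in B}(z_q(a)-W_pz_p(a))_+\le\beta$ for all $p$ and all $B$.
- **(M2)** We have $\sum_{a\in B}\min_{p\in E}W_pz_p(a)\ge M$ for all $B$ and all $E\subseteq\Theta$ with $|E|=h$.

The problem is *$(h,\beta,M)$-mergeable at tolerance $\varepsilon$* if, for all such points and weights, some $z\in Z$ satisfies
$$f_{jp}(z)\le(1+\varepsilon)W_pf_{jp}(z_p)\quad\text{for all }j,p.$$

In words, decisions tailored to the individual hypotheses can be replaced by one decision when their weighted versions overlap enough.

**Lemma 2.** *Let $d=\max\{2,d(\Xi)\}$ and $\varepsilon\in(0,1]$. Problem 1 is $(d,\beta,M)$-mergeable at tolerance $\varepsilon$, with $\beta=\varepsilon^2/(72d)$ and an integer $M=M(d)$ satisfying $\ln M=O(d\log^2d)$.*

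### 2.2 Rounding and Selection Algorithm

Throughout this subsection the problem is $(h,\beta,M)$-mergeable at tolerance $\varepsilon$, where $1/\varepsilon\ge10$ is an integer. "Efficiently" means in time polynomial in $N$, $1/\varepsilon$, $1/\beta$ and $\log(1/\delta)$, for fixed $h$ and $M$, with failure probability at most $\delta$.

The main step rounds a fractional selection $x$ and gives each hypothesis a weight that depends on the data. The weight of the true hypothesis is close to one on average. After reweighting, the remaining sources, counted in the proportions $x$, have little power to separate the hypotheses. This holds at *every* observation, which is what permits relative guarantees for very small risks.

**Lemma 3 (Rounding).** *There is an integer*
$$\alpha=O\Big(\Big(h+\frac1{\varepsilon\beta}\Big)\Big(\log\frac{mM}{\varepsilon}+\log\log N\Big)+h^2\Big)$$
*with the following property. Given $x\in[0,1]^n$, one can efficiently find disjoint sets $H,F$ with $c(H\cup F)\le2\alpha\,c\cdot x$, and functions $W_p(o_F)\ge1$ with $\mathbb E_pW_p\le1+\varepsilon$.*

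*For every $o_F$, the numbers $W_p=W_p(o_F)$ and one of the following certificates can be computed efficiently and deterministically. The vectors in the certificates are nonnegative and vanish on $H$, and the inequalities hold for all $S\subseteq\mathcal D\setminus H$.*

- **(C1)** *A hypothesis $q$ and vectors $g^p$, $p\in\Theta$, with $g^p\cdot x\le\beta/2$ and*
$$\sum_{o'}\big(P_q^S(o')-W_pP_p^S(o')\big)_+\le g^p(S).$$
- **(C2)** *Vectors $g^E$, $|E|=h$, with $g^E\cdot x\le1/4$ and*
$$\sum_{o'}\min_{p\in E}W_pP_p^S(o')\ge2M\big(1-g^E(S)\big).$$
*In this case, also $W_p\ge2M$ for all $p$.*

Let $T=H\cup F$. For $\lambda\in\mathbb R_{\ge0}^k$, define
$$f_p=\sum_j\lambda_jf_{jp},\qquad \rho_o=\min_{z\in Z}\sum_pP_p^T(o)f_p(z),\qquad \rho=\sum_o\rho_o .$$
Then $\rho$ is the least value of $\sum_j\lambda_jV_j$ over rules on $T$.

**Lemma 4 (Estimation).** *Let $\Phi$ be an efficiently computable function with $0\le\Phi(o)\le\rho_o$. Then $\sum_o\Phi(o)$ can be estimated efficiently within $\pm\eta\rho$, with polynomial dependence on $1/\eta$.*

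**Lemma 5 (Verification).** *One can efficiently find either a rule on $T$ with all $V_j\le1+10\varepsilon$, or a vector $\lambda\ge0$ with $\sum_j\lambda_j=1+\varepsilon$ and $\rho\ge1+5\varepsilon$.*

**Lemma 6 (Separation).** *Given $\lambda$, there are efficiently computable vectors $\gamma_o\in[0,2\rho_o]^n$ whose sum $\gamma=\sum_o\gamma_o$ satisfies, for every feasible $I$,*
$$\gamma\cdot(\mathbf 1_I-x)\ge\rho-(1+\varepsilon)^2\sum_j\lambda_j .$$

**Algorithm 1 (Selection with budget $K$).**

1. Set $\mathcal P\leftarrow\{y\in[0,1]^n:c\cdot y\le K\}$.
2. If $\mathcal P$ is empty, report that no feasible set costs at most $K$. Otherwise let $x$ be its point of least Euclidean norm.
3. Round $x$ to $T$ by Lemma 3.
4. Apply Lemma 5. If it gives a rule, return $T$ and that rule.
5. Otherwise take $\gamma$ from Lemma 6. By Lemma 4, compute $\hat\gamma\in[0,2]^n$ whose entries are multiples of $\varepsilon/(12n)$, with $\|\hat\gamma-\gamma/\rho\|_\infty\le\varepsilon/(6n)$.
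6. Choose a multiple $b$ of $\varepsilon/4$ in $[\hat\gamma\cdot x+\varepsilon/4,\ \hat\gamma\cdot x+\varepsilon/2]$. Add the constraint $\hat\gamma\cdot y\ge b$ to $\mathcal P$, and go to Step 2.

**Proposition 1.** *Algorithm 1 runs efficiently. It either returns a set of cost at most $2\alpha K$ and a rule with all $V_j\le1+10\varepsilon$, or correctly reports that no feasible set costs at most $K$.*

**Theorem 1.** *Let $d=\max\{2,d(\Xi)\}$ and $\varepsilon\in(0,1]$. With probability at least $1-\delta$, one can find a set $I$ and a rule that meets every requirement of Problem 1 within a factor $1+\varepsilon$, with*
$$c(I)\le O\Big(\frac d{\varepsilon^3}\Big(\log\frac m\varepsilon+\log\log N+d\log^2d\Big)\Big)\,c(I^*). \tag{3}$$
*The implied constant is absolute. For fixed $d$, both the algorithm and the rule run in time polynomial in $N$, $1/\varepsilon$ and $\log(1/\delta)$.*

### 2.3 Hardness of Approximation

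We say that an instance is *built from* $\Xi_0$ if its penalty matrix is obtained from a submatrix of $\Xi_0$ by repeating rows.

**Theorem 2.** *Fix any rational penalty matrix $\Xi_0$ and put $d=d(\Xi_0)$. Fix an integer $r$ with $2\le r\le d-1$, and fix $\zeta>0$. On instances built from $\Xi_0$, it is NP-hard to find a set of cost at most $(r-1-\zeta)\ln m\cdot c(I^*)$ on which some rule meets all requirements within a factor $(d-1)/r$. This holds with unit costs, $t=1$ and $N$ polynomial in $m$.*

For $d\ge5$, take $r=\lfloor(d-1)/2\rfloor$. The ratio $(d/7)\ln m$ is then NP-hard even when the bounds may be doubled. For fixed $\varepsilon$, the leading term of (3) is therefore optimal, up to a constant independent of the matrix.

**Corollary 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $\mathcal C$ be a family of penalty matrices closed under taking submatrices and repeating rows. The following are equivalent for Problem 1 restricted to $\mathcal C$.*

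1. *The dominance number is bounded on $\mathcal C$.*
2. *For every $\varepsilon>0$, a randomized polynomial-time algorithm has cost ratio $O(\log m+\log\log N)$ and meets the requirements within a factor $1+\varepsilon$.*
3. *Some randomized polynomial-time algorithm has this cost ratio and meets the requirements within some constant factor.*

## 3. Minimum-Penalty Information Set Selection

We now fix the budget and minimize the risk. For a prior $\mu$, let
$$\mathcal R(I)=\sum_o\min_{a\in A}\sum_p\mu_pP_p^I(o)\xi_{pa}$$
be the Bayes risk with $t$ samples from $I$.

**Problem 2 (Minimum-penalty selection).** Given $K\ge0$, minimize $\mathcal R(I)$ subject to $c(I)\le K$.

**Theorem 3.** *With the running time and success probability of Theorem 1, one can find a set $I$ whose cost is at most $K$ times the factor in (3), and which satisfies*
$$\mathcal R(I)\le(1+\varepsilon)\min_{c(I')\le K}\mathcal R(I').$$

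The guarantee remains relative when the optimal risk is exponentially small in $t$ or in the number of sources.

## 4. Maximum and Total Penalty Metrics

Bhargav et al. (2024) charge the true hypothesis $p$ for the set $F_p(I)$ of hypotheses observationally equivalent to it. With finitely many samples, the counterpart of this set is a list $\hat\Theta\subseteq\Theta$, computed from the data and possibly randomized, that is likely to contain $p$. For a nonnegative $m\times m$ matrix $\Xi$, their two metrics become
$$\operatorname{pen}_p(\hat\Theta)=\max_{q\in\hat\Theta}\xi_{pq}\qquad\text{or}\qquad\operatorname{pen}_p(\hat\Theta)=\sum_{q\in\hat\Theta}\xi_{pq}.$$
The empty list has penalty zero.

**Problem 3 (Selection for list classifiers).** Given $\delta_p,R_p>0$, find a set $I$ of minimum cost on which some list rule satisfies
$$\Pr\nolimits_p(p\notin\hat\Theta)\le\delta_p,\qquad\mathbb E_p\operatorname{pen}_p(\hat\Theta)\le R_p\qquad\text{for all }p.$$

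Under $p$, such a list contains each $q\in F_p(I)$ with probability at least $1-\delta_q$. As $t\to\infty$, the set $F_p(I)$ can itself be recovered from the data. The original metrics thus arise in the limit $t\to\infty$ followed by $\delta_p\to0$.

**Lemma 7.** *For either metric and every $\Xi$, Problem 3 has the form (2) and is $(2,\varepsilon/4,1)$-mergeable at tolerance $\varepsilon$.*

**Theorem 4.** *For either metric, every $\Xi$ and every $\varepsilon\in(0,1]$, one can find a set $I$ and a list rule that meet all requirements of Problem 3 within a factor $1+\varepsilon$, with*
$$c(I)\le O\big(\varepsilon^{-2}(\log(m/\varepsilon)+\log\log N)\big)\,c(I^*).$$
*The algorithm succeeds with probability at least $1-\delta$, in time polynomial in $N$, $1/\varepsilon$ and $\log(1/\delta)$. For every $\zeta>0$, the ratio $(1-\zeta)\ln m$ is NP-hard even for $\varepsilon=1$.*

The algorithm also accepts nonnegative combinations of these quantities as requirements. One example is a bound on $\sum_p\mathbb E_p\operatorname{pen}_p(\hat\Theta)$, which corresponds to the budgeted objective of Bhargav et al. (2024).

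## 5. Conclusion

We showed that finite-sample risk requirements can be met within a factor $1+\varepsilon$ at a logarithmic increase in cost, whenever the penalty matrix has no large diagonally dominant submatrix. The order of the largest such submatrix determines the coefficient of $\log m$, up to a factor depending on $\varepsilon$. For list classifiers with the maximum or total penalty metric, a logarithmic ratio holds for every penalty matrix. Appendix B describes what remains open.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

A strictly diagonally dominant matrix is nonsingular, which gives the first claim.

For the second, take a system (1) with $d\ge3$, and let $s_i$ be the right side of its $i$th inequality. Choose $j$ minimizing $s_j$, and then $i\ne j$ with $\xi_{p_ja_i}\le s_j/(d-1)$. Apply the assumed inequality with $p=p_i$, $a=a_i$ and $q=p_j$, and average over $b=a_l$ with $l\notin\{i,j\}$. This gives
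$$s_i<\xi_{p_ia_i}\le\frac{3Cs_i}{d-2}.$$
Hence $s_i>0$ and $d-2<3C$. ∎

### A.2 Proof of Lemma 2

**Claim A.** *Let $\nu$ be a distribution on $A$, let $s\ge1$ be an integer, and let $Y_p\ge0$. Suppose that for each $p$ there is a measure $\nu_p\le\nu$ of mass at least $1-1/(4s)$ with $\langle\xi_p,\nu_p\rangle\le Y_p$. Then the set $U=\{a:\xi_{pa}>4sY_p\text{ for some }p\}$ satisfies $\nu(U)\le2d/s$.*

*Proof.* Draw $a_1,\dots,a_s$ independently from $\nu$. Call $i$ *isolated* if $\xi_{pa_i}>\sum_{l\ne i}\xi_{pa_l}$ for some $p$. The isolated indices form a system (1), so there are at most $d$ of them.

Condition on a value $a_i\in U$, with witness $p$. The law of the other draws dominates $\nu_p^{\otimes(s-1)}$, which has mass at least $3/4$. Under this measure, $\sum_{l\ne i}\xi_{pa_l}$ has integral at most $sY_p$. It therefore exceeds $4sY_p$ on a set of measure at most $1/4$, also when $Y_p=0$. So $i$ is isolated with conditional probability at least $1/2$. Taking expectations gives $s\,\nu(U)/2\le d$. ∎

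Put $Y_p=W_p\langle\xi_p,z_p\rangle$. It suffices to find $z$ with $\langle\xi_p,z\rangle\le(1+\varepsilon)Y_p$ for all $p$.

**Case (M1).** Let $s=\lceil8d/\varepsilon\rceil\le9d/\varepsilon$, so that $\beta\le\varepsilon/(8s)$. Claim A applies with $\nu=z_q$ and $\nu_p=\min\{z_q,W_pz_p\}$, and gives $\nu(U)\le\varepsilon/4$. Let $z$ be $\nu$ conditioned on $A\setminus U$. Since $\nu-\nu_p$ has mass at most $\beta$,
$$\langle\xi_p,z\rangle\le\frac{Y_p+4s\beta Y_p}{1-\varepsilon/4}\le\frac{1+\varepsilon/2}{1-\varepsilon/4}\,Y_p\le(1+\varepsilon)Y_p .$$

**Case (M2).** Put $\kappa=\lceil(2d+2)\ln(16d)\rceil$ and $M=16d^{\kappa+3}$. Say that $a$ *serves $E$ at level $b$* if $\xi_{pa}\le bY_p$ for all $p\in E$. We show that some decision serves $\Theta$ at level $1$.

*Step 1: sets of size at most $d$.* Let $|E|=d$, and normalize the measure $\min_{p\in E}W_pz_p$. Under the resulting distribution, $\xi_{pa}$ has mean at most $Y_p/M$ for each $p\in E$. Some $a$ in its support therefore satisfies $\sum_{p\in E,\,Y_p>0}\xi_{pa}/Y_p\le d/M$. It also has $\xi_{pa}=0$ for those $p\in E$ with $Y_p=0$. Hence every set of size at most $d$ is served at level $d/M$.

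*Step 2: sets of size at most $16d^2$.* Split a set $E$ with $|E|>d$ into $d+1$ parts $E_i$, each of size at least $\lfloor|E|/(d+1)\rfloor\ge|E|/(2d+2)$. Suppose that $a_i$ serves $E\setminus E_i$ at level $b$, for each $i$. Then some $a_i$ serves $E$ at level $db$. Otherwise there would be $p_i\in E_i$ with
$$\xi_{p_ia_i}>dbY_{p_i}\ge\sum_{l\ne i}\xi_{p_ia_l}\quad\text{for all }i,$$
a system (1) of order $d+1$.

Iterating $\kappa$ times, every set of size at most $d(1-1/(2d+2))^{-\kappa}$ is served at level $b_1=d^{\kappa+1}/M$. This size is at least $16d^2$.

*Step 3: all hypotheses.* Let $\pi$ be any distribution on $\Theta$, and draw $p_0,\dots,p_{16d^2}$ independently from it. Let $a_i$ serve $\{p_l:l\ne i\}$ at level $b_1$, and choose it as a function of that set. At most $d$ indices satisfy $\xi_{p_ia_i}>db_1Y_{p_i}$, because any $d+1$ of them would form a system (1). Since $a_i$ is independent of $p_i$, taking expectations shows that some decision $a$ satisfies
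$$\pi\{p:\xi_{pa}>db_1Y_p\}\le\frac1{16d}.$$

By the minimax theorem, there is a distribution $\nu$ on $A$ with $\nu\{a:\xi_{pa}>db_1Y_p\}\le1/(16d)$ for every $p$. Let $\nu_p$ be the restriction of $\nu$ to the complement of this set. Apply Claim A with $s=4d$ and with $db_1Y_p$ in place of $Y_p$. It gives $\nu(U)\le1/2$, and any $a\notin U$ serves $\Theta$ at level $16d^2b_1=1$. ∎

### A.3 Proof of Lemma 3

Put $\Lambda=2ntL$. For a nonempty $E\subseteq\Theta$ and $\omega\in(0,\infty)^E$, define
$$\sigma=\sum_{p\in E}\frac1{\omega_p},\qquad s_p=\frac1{\sigma\omega_p},\qquad\psi_i=-t\ln\sum_o\prod_{p\in E}\ell_i(o|p)^{s_p}.$$
The $s_p$ sum to one, so $\psi_i\ge0$ by Hölder's inequality. Choose rational numbers $g_i$ with
$$\min\{1,\sigma\psi_i\}\le g_i\le\min\{1,\sigma\psi_i+1/n\}. \tag{4}$$
The slack in (4) allows computation in finite precision.

**Claim B.** *Fix $S\subseteq\mathcal D$, write $P_p=P_p^S$, and let $Q=e^{\psi(S)}\prod_{p\in E}P_p^{s_p}$. Then $Q$ is a distribution, and $Q\le e^\Lambda P_p$ for all $p\in\Theta$. Moreover, with sums taken over the observations from $S$:*

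*(a) $\sum\min\{Q,\ \min_{p\in E}e^{\omega_p}P_p\}\ge1-g(S)$.*

*(b) If $E=\{q,p\}$, then $\sum(e^{-\omega_q}P_q-e^{\omega_p}P_p)_+\le g(S)$.*

*(c) For every $\omega'\in\mathbb R^E$,*
$$\sum\min_{p\in E}e^{\omega'_p}P_p\le\exp\Big(\sum_{p\in E}s_p\omega'_p-\frac{g(S)-1}\sigma\Big).$$

*Proof.* Independence gives $\sum\prod_{p\in E}P_p^{s_p}=e^{-\psi(S)}$, so $Q$ is a distribution. The product is within a factor $e^{ntL}$ of the law under any hypothesis, pointwise and hence in total mass. This gives $Q\le e^\Lambda P_p$. Part (c) follows by bounding the minimum by the geometric mean with weights $s_p$, and using $\sigma\psi(S)\ge g(S)-1$.

If $\sigma\psi_i>1$ for some $i\in S$, then $g(S)\ge1$, and (a) and (b) are trivial. Otherwise $g(S)\ge\sigma\psi(S)$. The identity $\sum_{p\in E}s_p\ln(Q/P_p)=\psi(S)$ holds pointwise, and hence
$$\sum_{p\in E}\frac{D_{KL}(Q\|P_p)}{\omega_p}=\sigma\psi(S)\le g(S). \tag{5}$$

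The function $\phi(y)=y\ln y-y+1$ is nonnegative and has derivative $\ln y$. For $w>0$ it therefore dominates both $w(y-e^w)_+$ and $w(e^{-w}-y)_+$. Since $D_{KL}(Q\|P)=\sum P\,\phi(Q/P)$, we obtain
$$\sum(Q-e^wP)_+\le\frac{D_{KL}(Q\|P)}w,\qquad\sum(e^{-w}P-Q)_+\le\frac{D_{KL}(Q\|P)}w .$$
The summand in (a) is at least $Q-\sum_{p\in E}(Q-e^{\omega_p}P_p)_+$. The summand in (b) is at most $(e^{-\omega_q}P_q-Q)_++(Q-e^{\omega_p}P_p)_+$. Both parts now follow from (5). ∎

**Parameters.** Let $u=\ln(1+\varepsilon/4)\ge\varepsilon/5$, and call the numbers $u,2u,4u,\dots$ *levels*. Let $\Omega$ be the set of levels below $\Lambda$, and let $J=|\Omega|=O(\log(N/\varepsilon))$. Put $G=4mJM/\varepsilon$, and let $v$ be the least level with $e^v\ge G^2$. Then $u<v<4\ln G$. Take an integer $\alpha$ between
$$\frac{56v}{u\beta}+32hv+8(h+1)^2$$
and twice this number. It has the stated order. Let $H=\{i:\alpha x_i\ge1\}$.

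**Tests.** A test consists of a set $E$, levels $\omega$, raised levels $\omega'$ and a threshold $\tau$. We use all tests of the following two kinds, and give each an allowance.

| Kind | Set and levels | Raised levels | $\tau$ | Allowance |
|---|---|---|---|---|
| Pair | $E=\{q,p\}$, $q\ne p$, $\omega_q=u$, $\omega_p\in\Omega$ | $\omega'_q=v$, $\omega'_p=2\omega_p$ | $\beta/4$ | $e^{-v}$ |
| Group | $2\le\lvert E\rvert\le h$, $\omega\in\Omega^E$, all $\omega_p\ge v$ | $\omega'=2\omega$ | $1/4$ | $e^{-hv}$ |

There are at most $m^2J$ pair tests and at most $(2mJ)^h$ group tests. The allowances therefore sum to at most
$$\frac{m^2J}{G^2}+\Big(\frac{2mJ}{G^2}\Big)^h\le\frac\varepsilon{8M}. \tag{6}$$
For each test, take $g$ from (4) and set its coordinates in $H$ to zero. Claim B remains valid for $S\subseteq\mathcal D\setminus H$. Call the test *active* if $g\cdot x>\tau$.

**The set $F$.** Include each $i\notin H$ in $F$ independently with probability $\alpha x_i$. By Markov's inequality, $c(H\cup F)\le2\alpha\,c\cdot x$ with probability at least $1/2$.

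For an active test, $g(F)$ is a sum of independent variables in $[0,1]$, with mean greater than $\alpha\tau$. By the Chernoff bound, the inequality
$$g(F)\ge\alpha\tau/2 \tag{7}$$
fails with probability at most $e^{-\alpha\tau/8}$, which is at most the allowance of the test. By (6), the cost bound and all the inequalities (7) hold together with probability at least $3/8$. They can be checked, so we redraw $F$ until they hold.

**The weights.** At an observation $o_F$, each active test *blames* the hypothesis $p\in E$ that minimizes $e^{\omega'_p}P_p^F(o_F)$, with ties broken by index. Then
$$\sum_{p\in E}\mathbb E_p\big[e^{\omega'_p}\mathbf 1\{\text{the test blames }p\}\big]=\sum_{o_F}\min_{p\in E}e^{\omega'_p}P_p^F(o_F). \tag{8}$$
We bound (8) by Claim B(c) and (7).

- For a pair test, $1/\sigma\ge u/2$ and $g(F)\ge7v/u$. The exponent is at most $v-(7v/u-3)/\sigma\le-v$.
- For a group test, $1/\sigma\ge v/h$ and $g(F)\ge(h+1)^2$. The exponent is at most $(2h+1-(h+1)^2)/\sigma\le-hv$.

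In both cases (8) is at most the allowance.

Let $w_p(o_F)$ be the largest $\omega'_p$ among the active tests that blame $p$, and let $w_p=u$ if there is none. Define
$$W_p=\begin{cases}e^{2u}&\text{if }w_p=u,\\ 2Me^{w_p}&\text{if }w_p>u.\end{cases}$$
These are rational numbers of polynomial length, and $W_p\ge e^{u+w_p}$. By (6) and (8),
$$\mathbb E_pW_p\le(1+\varepsilon/4)^2+2M\cdot\frac\varepsilon{8M}\le1+\varepsilon .$$

**The certificates.** Fix $o_F$. Suppose first that $w_q<v$ for some $q$. If $p=q$ or $w_p\ge\Lambda$, then $W_pP_p^S\ge P_q^S$, and we take $g^p=0$.

For any other $p$, consider the pair test on $(q,p)$ with $\omega_p=w_p$. If it were active, it would blame either $q$, giving $w_q\ge v$, or $p$, giving $w_p\ge2w_p$. Both are impossible, so $g\cdot x\le\beta/4$. Multiplying Claim B(b) by $e^u\le2$ shows that $g^p=2g$ satisfies (C1).

Suppose now that $w_p\ge v$ for all $p$, so that $W_p=2Me^{w_p}$. For $|E|=h$, let $E_0=\{p\in E:w_p<\Lambda\}$. If $|E_0|\le1$, choose $q\in E$ with $E_0\subseteq\{q\}$. Then $\min_{p\in E}e^{w_p}P_p^S\ge P_q^S$, and we take $g^E=0$.

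Otherwise consider the group test on $E_0$ with levels $w_p$. It is inactive, since blaming $p$ would give $w_p\ge2w_p$. Let $g^E$ be its vector. For $p\in E\setminus E_0$ we have $e^{w_p}P_p^S\ge Q$, so Claim B(a) gives (C2). ∎

### A.4 Proof of Lemma 4

For $\nu\in\mathbb R_{\ge0}^m$ and $E\subseteq\Theta$, let $r_E(\nu)=\min_{z\in Z}\sum_{p\in E}\nu_pf_p(z)$. This is the value of a linear program, and it is monotone and homogeneous in $\nu$. We first show that
$$\max_{|E|=h}r_E(\nu)\le r_\Theta(\nu)\le2M\sum_{|E|=h}r_E(\nu). \tag{9}$$

The left inequality holds because $f_p\ge0$. For the right one, let $z^E$ attain $r_E(\nu)$. Let $z_p$ be the average of $z^E$ over the $\binom{m-1}{h-1}$ sets $E\ni p$ of size $h$, and put $W_p=M\binom{m-1}{h-1}$. Then $W_pz_p\ge Mz^E$ for $p\in E$, so (M2) holds. By convexity, the merged point satisfies $f_p(z)\le2M\sum_{E\ni p}f_p(z^E)$. Multiplying by $\nu_p$ and summing gives (9).

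Round every likelihood down to an integer power of $1+1/(nt)$, and let $\tilde P_p(o)$ be the resulting products. Then $\tilde P_p\le P_p^T\le e\tilde P_p$. By (9), the function $\chi(o)=\sum_{|E|=h}r_E(\tilde P(o))$ satisfies
$$\frac{\rho_o}{6M}\le\chi(o)\le m^h\rho_o .$$

For each $E$, the term $r_E(\tilde P(o))$ depends only on $h$ integer exponents. Each exponent is a sum over the samples and has absolute value $N^{O(1)}$. Dynamic programming over the samples counts the observations with each exponent vector, and lets us draw one of them uniformly. We can therefore compute $X=\sum_o\chi(o)$ and draw $o$ with probability $\chi(o)/X$.

If $X=0$, then $\rho=0$ and there is nothing to estimate. Otherwise $\Phi(o)X/\chi(o)$ is an unbiased estimator with values in $[0,6Mm^h\rho]$. By Hoeffding's inequality, $O(M^2m^{2h}\eta^{-2}\log(2/\delta))$ draws suffice. ∎

### A.5 Proof of Lemma 5

We use the following guarantee of the multiplicative weights method (Arora et al., 2012). In each round the method chooses a distribution $\pi$ on $\{1,\dots,k\}$ and then receives a gain vector in $[0,\Gamma]^k$. After $O(\Gamma^2\varepsilon^{-2}\log 2k)$ rounds, the average gain of every coordinate is at most the average $\pi$-weighted gain plus $\varepsilon$.

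In each round, put $\lambda=\pi+(\varepsilon/k)\mathbf 1$ and estimate $\rho$ within $\pm\varepsilon\rho/2$ by Lemma 4. If the estimate exceeds $1+6\varepsilon$, then $\rho\ge1+5\varepsilon$, and we return $\lambda$.

Otherwise $\rho\le1+7\varepsilon\le2$. Let $z^\lambda(o)$ be the minimizer defining $\rho_o$, as computed by a fixed deterministic solver. Then $\sum_j\lambda_jV_j(z^\lambda)=\rho$, so $V_j(z^\lambda)\le\Gamma:=2k/\varepsilon$. Each $\lambda_jV_j(z^\lambda)$ is a sum of the kind in Lemma 4. Taking $\eta$ of order $\varepsilon^2/k$, we estimate each $V_j(z^\lambda)$ within $\pm\varepsilon$ by a point of a fixed grid in $[0,\Gamma]$. These estimates are the gains, and their $\pi$-weighted value is at most $\rho+\varepsilon\le1+8\varepsilon$.

If no round returns $\lambda$, the average of $V_j(z^\lambda)$ over the rounds is at most $1+10\varepsilon$ for every $j$. By convexity, the average of the rules $z^\lambda$ satisfies the same bounds. ∎

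### A.6 Proof of Lemma 6

Fix $o=(o_H,o_F)$, and take the weights and the certificate for $o_F$. For $y\in\mathbb R_{\ge0}^n$, let $\varphi_o(y)$ be the minimum of
$$(1+\varepsilon)\sum_pP_p^T(o)\,W_p\,f_p(z_p)$$
over $z_1,\dots,z_m\in Z$, subject to the following constraints:
$$\begin{aligned}
&\text{in case (C1):}&&\sum_{a\in B}(z_q(a)-W_pz_p(a))_+\le g^p\cdot y&&\text{for all }p,B;\\
&\text{in case (C2):}&&\sum_{a\in B}\min_{p\in E}W_pz_p(a)\ge2M(1-g^E\cdot y)&&\text{for all }E,B.
\end{aligned}$$
With auxiliary variables, this is a linear program of polynomial size. It is feasible, since we may take all $z_p$ equal, and its value is nonnegative.

**Value at $2x$.** At $y=2x$, the constraints imply (M1) or (M2). The merging property gives
$$\varphi_o(2x)\ge\rho_o. \tag{10}$$

**Value at a feasible set.** Let $I$ be feasible with rule $z^*$, and let $S=I\setminus H$. Regard $z^*$ as a rule on $H\cup S$, and define
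$$z_p(o_H)=\sum_{o'}P_p^S(o')\,z^*(o_H,o').$$
These points do not depend on $o_F$, even if $S$ meets $F$. The coordinates of $z^*$ sum to one on each block, so
$$\sum_{a\in B}(z_q(a)-W_pz_p(a))_+\le\sum_{o'}(P_q^S-W_pP_p^S)_+,\qquad
\sum_{a\in B}\min_{p\in E}W_pz_p(a)\ge\sum_{o'}\min_{p\in E}W_pP_p^S .$$
By the certificate, the points $z_p(o_H)$ are feasible for $\varphi_o(\mathbf 1_I)$. We sum over $o_F$ using $P_p^T=P_p^HP_p^F$ and $\mathbb E_pW_p\le1+\varepsilon$, and then apply Jensen's inequality:
$$\sum_o\varphi_o(\mathbf 1_I)\le(1+\varepsilon)^2\sum_p\mathbb E_pf_p(z_p(o_H))\le(1+\varepsilon)^2\sum_j\lambda_jV_j(z^*)\le(1+\varepsilon)^2\sum_j\lambda_j. \tag{11}$$

**A bounded linear minorant.** We construct $\gamma_o\in[0,2\rho_o]^n$ such that
$$\varphi_o(y)\ge\rho_o-\gamma_o\cdot(y-x)\quad\text{for all }y\in\{0,1\}^n. \tag{12}$$
If $\rho_o=0$, take $\gamma_o=0$. Otherwise, note that $y$ occurs only in the right sides of the program, and that increasing it relaxes each constraint. An optimal dual solution at $2x$, together with (10), gives $\gamma'\ge0$ with
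$$\varphi_o(y)\ge\rho_o+2\gamma'\cdot x-\gamma'\cdot y\quad\text{for all }y\ge0.$$

Since $\varphi_o\ge0$, we may multiply the right side by $\rho_o/(\rho_o+\gamma'\cdot x)\in(0,1]$. We obtain $\varphi_o(y)\ge b-\gamma''\cdot y$, where $0<b\le2\rho_o$ and $b-\gamma''\cdot x=\rho_o$.

Put $\gamma_{o,i}=\min\{\gamma''_i,b\}$. For $y\in\{0,1\}^n$ we still have $\varphi_o(y)\ge b-\gamma_o\cdot y$, because the right side is nonpositive whenever $y$ uses a truncated coordinate. Also $b-\gamma_o\cdot x\ge\rho_o$. This proves (12). Summing (12) over $o$ at $y=\mathbf 1_I$ and applying (11) proves the lemma. ∎

### A.7 Proofs of Proposition 1 and Theorem 1

Suppose that all randomized steps succeed. A returned set and rule have the stated properties by Lemmas 3 and 5.

In Step 5, Lemma 6 and the bound $(1+\varepsilon)^3\le1+4\varepsilon$ give, for every feasible $I$,
$$\frac\gamma\rho\cdot(\mathbf 1_I-x)\ge1-\frac{1+4\varepsilon}{1+5\varepsilon}\ge\frac{2\varepsilon}3 .$$
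The estimate $\hat\gamma$ is obtained by applying Lemma 4 to $\rho_o$ and to each $\gamma_{o,i}/2$. It satisfies $\hat\gamma\cdot(\mathbf 1_I-x)\ge\varepsilon/2$. Thus no added constraint removes a feasible set, and a report in Step 2 is correct.

Let $x$ and $x'$ be consecutive iterates. Since $\hat\gamma\cdot(x'-x)\ge\varepsilon/4$ and $\|\hat\gamma\|_2\le2\sqrt n$, we have $\|x'-x\|_2\ge\varepsilon/(8\sqrt n)$. The point $x$ has least norm in a convex set that contains $x'$, so
$$\|x'\|_2^2\ge\|x\|_2^2+\|x'-x\|_2^2\ge\|x\|_2^2+\frac{\varepsilon^2}{64n}.$$
There are therefore at most $1+64n^2/\varepsilon^2$ iterations. The added constraints have coefficients on a fixed grid, so each convex quadratic program in Step 2 is solvable in polynomial time. A union bound over the randomized steps proves Proposition 1.

For Theorem 1, use Lemma 2 with tolerance $1/\lceil10/\varepsilon\rceil$. Run Algorithm 1 with $K=0,c_{\min},2c_{\min},4c_{\min},\dots$, where $c_{\min}=\min_ic_i$, until it returns a set. This happens for some $K\le2c(I^*)$, so the cost is at most $4\alpha\,c(I^*)$. Substituting the parameters of Lemma 2 into $\alpha$ gives (3). The returned rule is evaluated by solving polynomially many linear programs. ∎

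### A.8 Proofs of Theorem 2 and Corollary 1

Fix a small $\eta>0$. We use two polynomial-time reductions from the satisfiability of a formula.

- **Vertex cover** (Dinur et al., 2005). For $r\ge3$, one obtains an $r$-uniform hypergraph $(V,\mathcal E)$ and a number $k_1$. If the formula is satisfiable, some vertex cover has size at most $k_1$. Otherwise every vertex cover has size greater than $(r-1-\eta)k_1$. For $r=2$, a single edge with $k_1=1$ has these properties.
- **Set cover** (Dinur and Steurer, 2014; Moshkovitz, 2015). One obtains a family $\mathcal S$ covering a universe $U$, and a number $k_2$. If the formula is satisfiable, some cover has size at most $k_2$. Otherwise every cover has size greater than $(1-\eta)k_2\ln|U|$. The universe in this construction is at least as large as the formula.

We pad the formula before the second reduction, so that $|U|^\eta\ge r\cdot r!\,|\mathcal E|$.

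**Penalties.** Take a system (1) of order $d$ in $\Xi_0$, and put $b_{il}=\xi_{p_ia_l}/\xi_{p_ia_i}\in[0,1]$. The off-diagonal entries of $[b_{il}]$ have mean less than $1/(d-1)$. By averaging, some principal $r\times r$ submatrix has off-diagonal mean $\bar b<1/(d-1)$. Number its indices $1,\dots,r$, and let $A=\{a_1,\dots,a_r\}$.

**Instance.** The hypotheses are the tuples $(e,\pi,v,y)$, where $e\in\mathcal E$, $\pi:e\to\{1,\dots,r\}$ is a bijection, $v\in e$ and $y\in U$. Such a hypothesis has the penalty row of $p_{\pi(v)}$. Note that $\ln m\le(1+\eta)\ln|U|$.

There is a unit-cost source for each $(v',X)\in V\times\mathcal S$. For now the sources are noiseless. Source $(v',X)$ reports $(e,\pi)$, and it also reports $(v,y)$ if $v=v'$ and $y\in X$.

There is one requirement for each $(e,v,y)$. Its left side, which we call its *value*, is the average over $\pi$ of the normalized risk of $(e,\pi,v,y)$. Here the risk is normalized by dividing it by $\xi_{p_{\pi(v)}a_{\pi(v)}}$.

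**Covers give values at most $\bar b$.** Select $C\times\mathcal X$, where $C$ is a vertex cover and $\mathcal X$ is a set cover. Fix $v_e\in e\cap C$ for each edge $e$. If $(v,y)$ is reported, choose the best decision for the revealed hypothesis. Otherwise choose $a_{\pi(v_e)}$.

Whether $(v,y)$ is reported does not depend on $\pi$. If it is reported, the value is at most $\bar b$, because each row minimum is at most the off-diagonal mean of its row. If it is not, then $v\ne v_e$. The pair $(\pi(v),\pi(v_e))$ is then uniform over ordered pairs of distinct indices, and the value equals $\bar b$.

**Values below $1/r$ give covers.** Given $I$, let $C$ be the set of vertices $v$ for which $\{X:(v,X)\in I\}$ covers $U$. Suppose that $C$ misses an edge $e$, and choose an uncovered element $y_v$ for each $v\in e$. For fixed $\pi$, the $r$ hypotheses $(e,\pi,v,y_v)$ produce the same observation. They receive the same distribution $z$ on decisions, so their normalized risks sum to at least $\sum_{v\in e}z(a_{\pi(v)})=1$. Averaging over $\pi$ shows that some requirement has value at least $1/r$.

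Consequently, if the formula is unsatisfiable, every set on which all values can be kept below $1/r$ has size greater than $(r-1-\eta)(1-\eta)k_1k_2\ln|U|$.

**Noise.** To satisfy Assumption 1, let each source independently replace its report by a uniformly random symbol with probability $\nu/n$. This changes every value of every rule by at most $\nu$. Give every requirement the bound $R=\bar b+\nu$, where the constant $\nu>0$ is so small that $(d-1)R/r<1/r-\nu$.

The instance is always feasible, and $N$ is polynomial in $m$. If the formula is satisfiable, then $c(I^*)\le k_1k_2$. If it is not, every set that meets the requirements within a factor $(d-1)/r$ costs more than
$$\frac{(r-1-\eta)(1-\eta)}{1+\eta}\,k_1k_2\ln m .$$
Taking $\eta$ small proves Theorem 2.

In Corollary 1, statement 1 implies statement 2 by Theorem 1, and statement 2 implies statement 3. Suppose that statement 3 holds with cost ratio $C(\ln m+\ln\ln N)$ and violation factor $b\ge1$, but that the dominance number is unbounded. Choose $r>2C+2$ and $\Xi_0\in\mathcal C$ with $d(\Xi_0)-1\ge br$. On large instances of Theorem 2, $\ln\ln N\le\ln m$, so the ratio is below $(r-2)\ln m$. This would place NP in BPP. ∎

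### A.9 Proof of Theorem 3

If $\mathcal R(\emptyset)=0$, return the empty set. Otherwise, the inequality $P_p^I\ge e^{-ntL}P_1^I$ shows that every $I$ satisfies
$$e^{-ntL}\,\mathcal R(\emptyset)\le\mathcal R(I)\le\mathcal R(\emptyset).$$
Cover this interval by a geometric grid of ratio $1+\varepsilon$, which has $O(ntL/\varepsilon)$ points. For each grid point $R$, in increasing order, run Algorithm 1 with budget $K$ and the single requirement that the Bayes risk be at most $R$.

By Proposition 1, a set is returned no later than the first $R$ that is at least the optimum. Its cost is at most $2\alpha K$, and its risk is at most $(1+10\varepsilon)(1+\varepsilon)$ times the optimum. Rescaling $\varepsilon$ completes the proof. ∎

### A.10 Proofs of Lemma 7 and Theorem 4

Use one block $\{(q,\mathrm{in}),(q,\mathrm{out})\}$ for each $q\in\Theta$. Suppose that a random list contains each $q$ with probability $z(q,\mathrm{in})$. It misses $p$ with probability $z(p,\mathrm{out})$, and its expected total penalty is $\sum_q\xi_{pq}z(q,\mathrm{in})$. Its expected maximum penalty is at least
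$$\int_0^\infty\max\{z(q,\mathrm{in}):\xi_{pq}>s\}\,ds, \tag{13}$$
where an empty maximum is zero.

The list $\{q:z(q,\mathrm{in})>Y\}$, with $Y$ uniform on $[0,1]$, has these inclusion probabilities and attains (13) for all $p$ at once. Expression (13), the Lovász extension of the maximum penalty, is a nonnegative combination of at most $m$ maxima of coordinates. Hence Problem 3 is equivalent to a problem of the form (2).

By monotonicity and homogeneity, the merging property follows if we find $z\in Z$ with $z\le(1+\varepsilon)W_pz_p$ coordinatewise for all $p$. We do this in each block separately.

- Under (M1), the vector $(z_q-\beta)_+$ is at most $W_pz_p$ for every $p$. Its mass is at least $1-2\beta=1-\varepsilon/2$, so normalizing it multiplies it by at most $1+\varepsilon$.
- Under (M2), the two coordinates of $\min_{p\in\Theta}W_pz_p$ are attained by at most two hypotheses. This vector therefore has mass at least $1$, and normalizing it does not increase it.

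This proves Lemma 7. The algorithm of Theorem 4 follows from Proposition 1 and the search over $K$ in Section A.7.

For the lower bound, take the set cover instance of Section A.8. Create hypotheses $(y,0)$ and $(y,1)$ for each $y\in U$, with penalty $1$ between these two and penalty $0$ elsewhere. The unit-cost source $X\in\mathcal S$ reports $y$, and it also reports the bit if $y\in X$. Take $t=1$, add noise as before with $\nu=1/10$, and set all $\delta_p=R_p=1/10$.

A set cover is feasible, since the rule can list only the reported hypothesis. If $y$ is uncovered, then $(y,0)$ and $(y,1)$ have the same law. The miss probability under $(y,1)$ and the expected penalty under $(y,0)$ then sum to $1$, so one of them exceeds twice its bound. Since $m=2|U|$, the hardness of set cover gives the claim. ∎

## Appendix B. Limitations

The running time in Theorem 1 is polynomial only for fixed $d$, and its degree is large. The algorithm solves linear programs and is much heavier than a greedy method. We have not evaluated it empirically.

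The bounds of Theorems 1 and 2 match in the leading term $d\log m$ for fixed $\varepsilon$. We do not know the optimal dependence on $\varepsilon$, or whether the terms $\log\log N$ and $d\log^2d$ in (3) are needed. Finally, Theorem 2 restricts the available decisions and uses requirements that average over a constant number of hypotheses. Instances that keep every column of the matrix, or that have only one requirement, may be easier for particular matrices.
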